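\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{rem}{Remark}

\begin{document}

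\title{When Smoothness Overrides Time Delay: Granger Causality for Finely Sampled Cross-Correlated Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wiener--Granger causality (WGC) and Liang's information flow rate (IFR) are both used to decide which of two series drives the other. Hristopulos showed that the IFR depends on the regularity of the covariance kernels and asked how it is connected with WGC. We determine the continuous-sampling limit of population WGC for classes of stationary processes that are too smooth to have a continuous-time autoregressive representation. Suppose first that the coherence matrix is nondegenerate and decays fast enough. If the components have square exponential autocovariances with distinct correlation times, then for every sequence of model orders tending to infinity the leading-order conditional Granger graph is acyclic. It points from longer to shorter correlation times and is unchanged by time shifts of the components. At infinite order, the same ordering by smoothness holds for general spectra with monotone tails whose ratios violate the Paley--Wiener condition on one side, even with fixed white noise on all sensors. For two noise-free square exponential processes with a common correlation time $\ell$, sampled with step $\delta$, direction emerges only at model orders $p$ comparable to $(\ell/\delta)^2$, and we find the exact crossover. In the delayed regression model, whose coherence has constant modulus, the share of WGC in the wrong direction is asymptotically $\pi^{-1}\arcsin \exp(-p\delta^2/\ell^2)$. The IFR is a signed form of order-one WGC, but it can point in the direction opposite to WGC of every large order.
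\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{M}{ost} methods for inferring causal relations from time series rest on temporal precedence. \emph{Wiener--Granger causality} (WGC) measures how much the past of one series improves the prediction of another~\cite{Granger69,Geweke82}. For Gaussian processes it equals twice the transfer entropy~\cite{Barnett09}. Liang's data-driven \emph{information flow rate} (IFR) is a cheaper alternative that uses correlations at two lags only~\cite{Liang14}.

Hristopulos~\cite{Hristopulos24} studied the IFR of processes specified by covariance kernels, as the sampling step tends to zero. He found that its behavior depends on the regularity of the kernels. For square exponential kernels with a time delay, it is positive from the leading to the lagging series and has the opposite value in the other direction. His aims included guiding the choice of kernels for models with directed interactions. He left open whether IFR and WGC have a deeper connection in the linear case.

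To answer this question one must know what WGC does for the same kernels. Barnett and Seth~\cite{Barnett17} showed that WGC per unit time is consistent under fine sampling of continuous-time autoregressions. Other effects of sampling and noise are analyzed in~\cite{Zhou14,Solo15,Anderson19}. Infinite-order WGC is invariant under causal, causally invertible filters~\cite{Geweke82,Barnett11,Solo15}. Filtering nevertheless produces false links in simulations~\cite{Florin10}, which has been attributed to an increase of the required model order~\cite{Barnett11}.

The continuous-time theory assumes that the processes are driven by innovations. For a spectral density $f$, this requires the \emph{Paley--Wiener condition}~\cite{Dym76}
\begin{equation}
\label{eq:pw}
\int_\R \frac{|\log f(\omega)|}{1+\omega^2}\,\di\omega<\infty .
\end{equation}
The square exponential and Cauchy kernels violate~\eqref{eq:pw}, and the continuous past of such a process determines its future. Their samples, however, have positive prediction error at every step size, so WGC is well defined. Prediction errors of a single deterministic sequence have been studied since Rosenblatt~\cite{Rosenblatt57}. To our knowledge, the continuous-sampling limit of WGC has not been found when~\eqref{eq:pw} fails, either at infinite order or with an order that depends on the step.

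We compute these limits and find that temporal precedence need not control them. The tools are classical: minimum-phase factorization~\cite{Garnett07}, the Rogers--Szeg\H{o} polynomials and the Christoffel--Darboux formula~\cite{Simon05}, the split Levinson recursion~\cite{Delsarte86}, and the Liouville--Green method for difference equations~\cite{Geronimo92}.

Section~\ref{sec:prelim} contains definitions and the published results that we use. Section~\ref{sec:proj} expresses WGC through projections and relates it to the IFR. Section~\ref{sec:infinite} treats general kernels at infinite order, and Section~\ref{sec:finite} treats finite orders. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} give the discussion and conclusions. The longer proofs are in the appendices.

\subsection{Summary of main results}

Let $\delta\to0$ be the sampling step and $p$ the model order. All results concern population quantities and assume nondegenerate coherence. Items 1--4 also assume that the coherence decays as in condition (C2) below.

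\begin{enumerate}
\item For any number of noise-free square exponential components with distinct correlation times, and any $p\to\infty$, the leading-order conditional Granger graph is sorted by correlation time. Its weights are integrals of partial coherences and carry no information about time shifts (Theorem~\ref{thm:order-finite}).
\item For $p=\infty$, the same sorting occurs for general spectra with monotone tails whose ratios violate~\eqref{eq:pw} on one side. White noise of fixed variance on all sensors does not remove it (Theorem~\ref{thm:order-inf}).
\item For two such spectra, $p=\infty$, and a log-ratio of subcubic growth, a difference in smoothness acts as an explicit additional delay. This delay stays bounded when the ratio satisfies~\eqref{eq:pw}, so the threshold in item 2 is sharp (Theorem~\ref{thm:delay}).
\item For two noise-free square exponential components with the same correlation time $\ell$, and $p\to\infty$, the directional contrast of WGC is multiplied by $(1-\ee^{-2p\delta^2/\ell^2})^{1/2}$ (Theorem~\ref{thm:equal}).
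\item For the delayed square exponential regression model of~\cite{Hristopulos24}, without sensor noise and with $p\to\infty$, WGC splits between the two directions according to an arcsine law (Theorem~\ref{thm:arcsine}).
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

Let $(X_1,\dots,X_D)$ be a real, zero-mean, second-order stationary process with a spectral density matrix. Gaussianity is needed only to interpret WGC as transfer entropy. With the sign convention of~\cite{Hristopulos24},
\[
C_{i,j}(\tau)=\E[X_i(t-\tau)X_j(t)]=\int_\R \widetilde C_{i,j}(\omega)\,\ee^{\ii\omega\tau}\frac{\di\omega}{2\pi}.
\]
We assume $f_i=\widetilde C_{i,i}>0$ almost everywhere. We write $L^2=L^2(\R,\di\omega/2\pi)$, $B_\delta=[-\pi/\delta,\pi/\delta]$, $w(\omega)=(1+\omega^2)^{-1}$, and $L^\pm$ for the positive and negative parts of a function $L$. Bounded functions are identified with multiplication operators.

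\begin{defi}[Coherence]
The Hermitian matrix $\Gamma(\omega)$ has zero diagonal and off-diagonal entries $\gamma_{i,j}=\widetilde C_{i,j}/\sqrt{f_if_j}$. Its $j$th column is $g_j$. For $D=2$ we put $\gamma=\gamma_{1,2}$. The multiple coherence of $X_j$ with a set $S\not\ni j$ is
$m_{j|S}=[\Gamma_{j,S}(I+\Gamma_{S,S})^{-1}\Gamma_{S,j}]^{1/2}$, with $m_{j|\emptyset}=0$.
\end{defi}

We use the following conditions. Condition (C1) is assumed throughout.
\begin{enumerate}
\item[(C1)] $I+\Gamma(\omega)\ge c_0I$ almost everywhere, for some $c_0>0$. For $D=2$ this says $\|\gamma\|_\infty<1$.
\item[(C2)] The entries of $\Gamma$ belong to $L^2$, and $\|\Gamma(\omega)\|^2=o(1/|\omega|)$ as $|\omega|\to\infty$.
\item[(C3)] Each $\log f_i$ is locally integrable, and $\omega^{b}f_i(\omega)$ is nonincreasing for large $\omega$, for some $b>1$.
\end{enumerate}

\begin{defi}[Wiener--Granger causality]
Fix $\delta>0$ and $p\in\{1,2,\dots,\infty\}$. For $S\not\ni j$, let $V_j(S)$ be the error variance of the best linear predictor of $X_j(0)$ from $X_k(-n\delta)$, where $k\in S\cup\{j\}$ and $1\le n\le p$. Put $F_{S\to j}=\log[V_j(\emptyset)/V_j(S)]$. The conditional WGC from $X_i$ to $X_j$ is
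\[
F_{i\to j}=F_{S\to j}-F_{S\setminus\{i\}\to j},\qquad S=\{1,\dots,D\}\setminus\{j\}.
\]
\end{defi}

\begin{defi}[Sorted weights]
\label{def:sorted}
For a scalar function $\gamma$ put $\cI(\gamma)=-\int_\R\log(1-|\gamma|^2)\,\di\omega/2\pi$. For a coherence, this is twice the Gaussian mutual information rate. With $S_j=\{1,\dots,j-1\}$ and $i\ne j$, define
\[
\cI_{i,j}=\cI(m_{j|S_j})-\cI(m_{j|S_j\setminus\{i\}}).
\]
\end{defi}

Thus $\cI_{i,j}=0$ for $i>j$. For $i<j$, it is $\cI$ of the partial coherence of $X_i$ and $X_j$ given the other components in $S_j$. These weights do not change if the components are shifted in time by different amounts, or if time is reversed.

\begin{defi}[Time projections]
For $\theta\in[-\infty,\infty]$, let $\Pi_\theta$ be the orthogonal projection of $L^2$ onto the functions $\int_{-\infty}^\theta u(t)\ee^{\ii\omega t}\di t$ with $u$ square integrable. Put $\Pi=\Pi_0$ and $\HH=\ran\Pi$, the Hardy space of the lower half-plane.
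\end{defi}

The family $\Pi_\theta$ increases from $0$ to $I$ and is strongly continuous. For finite $\theta$, $\Pi_\theta=\ee^{\ii\omega\theta}\Pi\ee^{-\ii\omega\theta}$. We need three classical results.

\begin{theorem}[Szeg\H{o}'s and Geweke's formulas~\cite{Simon05,Geweke82}]
\label{thm:szego}
(1) If a positive function $W$ on the circle is bounded above and away from zero, then
$\min_v\int W|1-v|^2\,\di\xi/2\pi=\exp\int\log W\,\di\xi/2\pi$, where $v$ ranges over the closed span of $\ee^{\ii m\xi}$, $m<0$.

(2) Let a bivariate stationary sequence have a bounded and uniformly positive spectral matrix, and take $p=\infty$. Let $F^+_{2\to1}$ be defined like $F_{2\to1}$, with the simultaneous value of $X_2$ added to the full predictor. Then $F_{1\to2}+F^+_{2\to1}$ is the mean of $-\log(1-|\mathrm{coherence}|^2)$ over a period.
\end{theorem}

\begin{theorem}[Outer functions~\cite{Garnett07}]
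\label{thm:outer}
For real, even $L\in L^1(w)$ put
\[
\cK L(\omega)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_\R\frac{\omega L(\lambda)}{\lambda^2-\omega^2}\,\di\lambda,
\qquad O_L=\exp(L/2+\ii\cK L).
\]
Then $O_L$ is the boundary value of an outer function in $\im\omega<0$, and $O_L(-\ii)=\exp(\frac1{2\pi}\int Lw)$. If $L_n\to L$ in $L^1(w)$, then $\cK L_n\to\cK L$ in measure on bounded intervals (Kolmogorov). If $L$ has period $2\pi/\delta$ and $\ee^L$ is locally integrable, the functions $\ee^{-\ii n\delta\omega}O_L$, $n\ge1$, have the same closed span in $L^2(B_\delta)$ as $\ee^{-\ii n\delta\omega}$, $n\ge1$ (Beurling).
\end{theorem}

\begin{theorem}[Rogers--Szeg\H{o} polynomials~{\cite[Sec.~1.6 and Ch.~5]{Simon05}}]
\label{thm:rs}
The sequence with autocovariance $\ee^{-hn^2}$ has partial autocorrelations $\pi_n=(-1)^{n-1}\ee^{-hn}$. Its spectral density is $|d(x)|^2$, where
\[
d(x)=\prod_{m\ge1}(1-\ee^{-2hm})^{1/2}\bigl(1+\ee^{-h(2m-1)-\ii x}\bigr).
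\]
Its prediction error filters $\varphi_n$, normalized to unit output variance, satisfy $\varphi_0=1$ and
\[
\sqrt{1-\pi_n^2}\,\varphi_n=\varphi_{n-1}-\pi_n\ee^{-\ii nx}\,\overline{\varphi_{n-1}},
\]
and they converge uniformly to $1/d$.
\end{theorem}

\section{Granger Causality and Information Flow Rate}
\label{sec:proj}

\subsection{Order one}

Let $D=2$, let $\rho_{i,j}$ be the correlation functions, and put $r=\rho_{1,2}(0)$. The equilibrium IFR of~\cite{Hristopulos24} is
\[
T_{1\to2}(\delta)=\frac{r}{1-r^2}\,\frac{\rho_{1,2}(\delta)-r\rho_{2,2}(\delta)}{\delta}.
\]
For $p=1$, the quantity $1-\ee^{-F_{1\to2}}$ is the squared partial correlation of $X_2(0)$ and $X_1(-\delta)$ given $X_2(-\delta)$. Hence, if $r\neq0$,
\begin{equation}
\label{eq:ifr}
1-\ee^{-F_{1\to2}}=\frac{(1-r^2)\,\delta^2\,T_{1\to2}^2(\delta)}{r^2\,[1-\rho_{2,2}^2(\delta)]}\qquad(p=1).
\end{equation}
This elementary identity shows that the IFR is a signed form of order-one WGC. The substantive question is what happens when the order grows.

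\subsection{Arbitrary order}

For an orthogonal projection $P=P_1\oplus\dots\oplus P_D$ on $(L^2)^D$, define $Z(P,\Gamma)=P(I+P\Gamma P)^{-1}P$ and
\begin{equation}
\label{eq:Q}
\cQ(P,\Gamma,g)=\ip{Z(P,\Gamma)g}{g}=\max_{u\in\ran P}\bigl\{2\re\ip gu-\ip{(I+\Gamma)u}{u}\bigr\}.
\end{equation}
By (C1), $\|Z\|\le1/c_0$.

\begin{lemma}[Projection formula]
\label{lem:proj}
Let $P_k$ project onto the closed span of $\ee^{-\ii n\delta\omega}\sqrt{f_k}$, $1\le n\le p$. Assume $V_j(\emptyset)>0$, and let $e_j$ be the unit vector along $(I-P_j)\sqrt{f_j}$. For $S=\{1,\dots,D\}\setminus\{j\}$,
\[
1-\ee^{-F_{S\to j}}=\cQ(P,\Gamma,e_jg_j),\qquad \ee^{-F_{S\to j}}\ge c_0 .
\]
\end{lemma}

\begin{IEEEproof}
Send $X_k(t)$ to the vector with $\ee^{\ii\omega t}\sqrt{f_k}$ in slot $k$ and zeros elsewhere. Covariances become inner products $\ip{(I+\Gamma)u}{v}$. Let $\mathbf e$ have $e_j$ in slot $j$. Then
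\[
\ee^{-F_{S\to j}}=\min_{u\in\ran P}\ip{(I+\Gamma)(\mathbf e-u)}{\mathbf e-u}.
\]
Both claims follow from $P\mathbf e=0$, $\ip{\Gamma\mathbf e}{\mathbf e}=0$ and $\Gamma\mathbf e=e_jg_j$.
\end{IEEEproof}

The same proof applies to spectra supported in $B_\delta$, with $\Gamma=0$ outside. It also applies if the lag $n=0$ is included for the sources. Moving the time origin multiplies all the vectors by a common unimodular function and changes nothing.

For two sequences of operators on $L^2$, we write $A\approx A'$ if $\|1_{[-M,M]}(A-A')1_{[-M,M]}\|\to0$ for every $M$. Let $\Pi^\delta$ project onto the closed span of $\ee^{-\ii n\delta\omega}1_{B_\delta}$, $n\ge1$.

\begin{lemma}[Passage to the limit]
\label{lem:limit}
\begin{enumerate}
\item If $P^{(n)}\to P$ and $\Gamma^{(n)}\to\Gamma$ strongly, with a common constant in (C1), then $Z(P^{(n)},\Gamma^{(n)})\to Z(P,\Gamma)$ strongly.
\item Let $A_n\approx A_n'$ be projections and $E_n$ unimodular functions. If $\bar E_nA'_nE_n$ converges strongly to a projection, then $\bar E_nA_nE_n$ has the same strong limit.
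\item $\Pi^\delta\approx\Pi$ as $\delta\to0$. This remains true if $n=0$ is included in the definition of $\Pi^\delta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Statement 1 follows from the resolvent identity, since the inverses are uniformly bounded. In statement 2, testing on functions of bounded support gives weak convergence. Weak convergence of projections to a projection is strong. For statement 3, the kernels of $\Pi^\delta$ and $\Pi$ are the boundary values from $\im u<0$ of $\delta/(\ee^{\ii u\delta}-1)$ and $1/(\ii u)$, where $u=\omega-\lambda$. Their difference is $O(\delta)$ for bounded $u$. The lag $n=0$ adds the constant $\delta$.
\end{IEEEproof}

\begin{defi}[Delay profile]
Let $\gamma\in L^2$ satisfy $\|\gamma\|_\infty<1$ and $\gamma(-\omega)=\bar\gamma(\omega)$, and let $\Gamma$ be the associated $2\times2$ matrix. For $\theta\in[-\infty,\infty]$ put
\[
\Phi_\gamma(\theta)=\cQ\bigl(\Pi_\theta\oplus\Pi,\Gamma,(\gamma,0)\bigr).
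\]
\end{defi}

Informally, $\Phi_\gamma(\theta)$ is the WGC rate between two white noises with coherence $\gamma$ when the source is observed up to $\theta$ time units ahead.

\begin{lemma}[Properties of the profile]
\label{lem:profile}
\begin{enumerate}
\item $\Phi_\gamma$ is continuous and nondecreasing, $\Phi_\gamma(-\infty)=0$, and $\Phi_\gamma(\theta)=\Phi_{\gamma\exp(-\ii\omega\theta)}(0)$ for finite $\theta$.
\item $\Phi_\gamma(\theta)+\Phi_{\bar\gamma}(-\theta)=\cI(\gamma)$. In particular $\Phi_\gamma(\infty)=\cI(\gamma)$. If $\gamma\in\HH$, then $\Phi_\gamma(0)=\cI(\gamma)$.
\item Let $D$ be arbitrary and assume (C2). If $P_j=\Pi$, $P_k=I$ for $k\in S$, and $P_k=0$ otherwise, then $\cQ(P,\Gamma,g_j)=\cI(m_{j|S})$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Statement 1 follows from~\eqref{eq:Q} and Lemma~\ref{lem:limit}.

For statement 2, it suffices to take $\theta=0$. Consider the process with $f_1=f_2=1_{B_\delta}$ and coherence $\gamma1_{B_\delta}$. At step $\delta$ and infinite order, $P_k=\Pi^\delta$ and $e_j=\sqrt\delta\,1_{B_\delta}$. Lemmas~\ref{lem:proj} and~\ref{lem:limit} give $F_{1\to2}/\delta\to\Phi_\gamma(0)$ and $F^+_{2\to1}/\delta\to\Phi_{\bar\gamma}(0)$. By Theorem~\ref{thm:szego}, the sum tends to $\cI(\gamma)$. If $\gamma\in\HH$, then $\Pi\bar\gamma=0$, so $\Phi_{\bar\gamma}(0)=0$.

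For statement 3, write $v$ for slot $j$ of $u$ in~\eqref{eq:Q}. The expression to be maximized is
\[
2\re\ip{\Gamma_{S,j}(1-v)}{u_S}-\ip{(I+\Gamma_{S,S})u_S}{u_S}-\|v\|^2 .
\]
Maximizing over the unrestricted $u_S$ leaves $\max_{v\in\HH}\{\|m(1-v)\|^2-\|v\|^2\}$, where $m=m_{j|S}$. The function $m$ is even and square integrable, and $m^2\le1-c_0$. The same calculation for $D=2$ and $\gamma=m$ identifies this maximum as $\Phi_m(\infty)=\cI(m)$.
\end{IEEEproof}

\section{WGC of Infinite Order for General Kernels}
\label{sec:infinite}

In this section $p=\infty$. The samples of $X_k$ may be corrupted by white \emph{sensor noise} of fixed variance $\nu_k$. The noises are uncorrelated with each other and with the signals. We assume that the $\nu_k$ are all zero or all positive.

\begin{defi}[Essentially smoother process]
We write $X_i\succ X_j$ if $L=\log(f_j/f_i)$ satisfies $\int L^+w=\infty$ and $\int L^-w<\infty$.
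\end{defi}

For example, suppose $-\log f_k\sim A_k|\omega|^{\beta_k}$. Then $X_i\succ X_j$ if $\beta_i\ge1$ and either $\beta_i>\beta_j$, or $\beta_i=\beta_j$ and $A_i>A_j$. Any such $X_i$ is also essentially smoother than every Mat\'ern process.

\begin{theorem}[Smoothness sorts the Granger graph]
\label{thm:order-inf}
Assume (C1)--(C3) and $X_i\succ X_j$ for all $i<j$. With or without sensor noise, the infinite-order WGC satisfies
\[
\lim_{\delta\to0}F_{i\to j}/\delta=\cI_{i,j}\qquad(i\ne j).
\]
In particular, for $D=2$ the limits are $\cI(\gamma)$ from $X_1$ to $X_2$ and zero from $X_2$ to $X_1$, whatever the phase of $\gamma$.
\end{theorem}

The observed samples have the periodic spectra
\[
f_{k,\delta}(\omega)=\nu_k\delta+\sum_{n\in\Z}f_k(\omega+2\pi n/\delta).
\]
Let $\Gamma_\delta$ be their coherence matrix on $B_\delta$, extended by zero, with columns $g_{j,\delta}$. For a pair $(i,j)$ put
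\[
L=\log\frac{f_j}{f_i},\qquad L_\delta=\log\frac{f_{j,\delta}}{f_{i,\delta}},\qquad
\Lambda_\delta=\log\frac{f_j+\nu_j\delta}{f_i+\nu_i\delta}.
\]

\begin{lemma}[Aliasing]
\label{lem:alias}
Under (C1)--(C3), the following hold as $\delta\to0$.
\begin{enumerate}
\item $\Gamma_\delta$ satisfies (C1) with the same $c_0$. It tends to $\Gamma$ in $L^2$ and strongly as an operator.
\item $L_\delta$ and $\Lambda_\delta$ tend to $L$ almost everywhere. There is $V\in L^1(w)$ such that $|L_\delta-\Lambda_\delta|\le V$ and $L_\delta^\pm\le L^\pm+V$ on $B_\delta$ for small $\delta$.
\item Let $m\in\{1,2\}$. Suppose that $v_\delta$ has period $2\pi/\delta$, is dominated on $B_\delta$ by a fixed function in $L^1(w^m)$, and tends to $v$ almost everywhere. Then $v_\delta\to v$ in $L^1(w^m)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:alias}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:order-inf}]
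Apply Lemma~\ref{lem:proj} with the spectra $f_{k,\delta}1_{B_\delta}$. Put $U_k=\exp(-\ii\cK\log f_{k,\delta})$. By Theorem~\ref{thm:outer}, $P_k=U_k\Pi^\delta\bar U_k$ and $e_j=\sqrt\delta\,U_j1_{B_\delta}$. Multiplying every slot by $\bar U_j$ gives
\begin{equation}
\label{eq:inf}
1-\ee^{-F_{S\to j}}=\delta\,\cQ\Bigl(\bigoplus_kW_k\Pi^\delta\bar W_k,\ \Gamma_\delta,\ g_{j,\delta}\Bigr),\qquad W_k=U_k\bar U_j,
\end{equation}
where $S$ contains all indices except $j$. By Lemma~\ref{lem:limit}, it is enough to find the strong limits of $W_k\Pi\bar W_k$.

Let $i<j$ and $W=W_i=\exp(\ii\cK L_\delta)$. We claim that
\begin{equation}
\label{eq:escape}
\|(I-\Pi)\bar Wu\|\to0\qquad\text{for every }u\in L^2 .
\end{equation}
We may assume that $u$ is supported in $[-M,M]$. Put $N_\delta=L_\delta^+1_{\{|\omega|>M\}}$ and $s_\delta=O_{-N_\delta}$. Since $L^-\in L^1(w)$, Lemma~\ref{lem:alias} shows that $L_\delta-N_\delta$ converges in $L^1(w)$. On $[-M,M]$ we have $\bar W=s_\delta\exp(-\ii\cK(L_\delta-N_\delta))$. Hence $\bar Wu=s_\delta u'+o(1)$ in $L^2$, for a fixed $u'$.

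The function $s_\delta$ is analytic, zero-free and bounded by one in the lower half-plane. Fatou's lemma gives $\int N_\delta w\to\infty$, so $s_\delta(-\ii)\to0$. Harnack's inequality for $-\log|s_\delta|$ then gives $s_\delta(z)\to0$ whenever $\im z<0$. The contraction $(I-\Pi)s_\delta$ vanishes on $\HH$, and
\[
(I-\Pi)\frac{s_\delta(\omega)}{\omega-z}=\frac{s_\delta(z)}{\omega-z}\longrightarrow0 .
\]
The functions $(\omega-z)^{-1}$ span a dense subspace of $\HH^\perp$. This proves~\eqref{eq:escape}.

Thus $W\Pi\bar W\to I$. Complex conjugation exchanges $\HH$ and $\HH^\perp$, so also $\bar W\Pi W\to0$. Consequently the projections in~\eqref{eq:inf} tend to $I$ for $k<j$, to $\Pi$ for $k=j$, and to $0$ for $k>j$. Lemma~\ref{lem:profile} gives $F_{S\to j}/\delta\to\cI(m_{j|S_j})$. Subtracting the same result for the system without $X_i$ completes the proof.
\end{IEEEproof}

The next theorem describes the mechanism quantitatively. Let $w_\delta(\omega)=\sum_nw(\omega+2\pi n/\delta)$.

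\begin{theorem}[Delay induced by smoothness]
\label{thm:delay}
Let $D=2$ and $p=\infty$. Assume (C1)--(C3) and $\int|L|w^2<\infty$, where $L=\log(f_2/f_1)$. Define
\[
\theta_\delta=\frac1{2\pi}\int_{B_\delta}\log\frac{f_2+\nu_2\delta}{f_1+\nu_1\delta}\;w_\delta\,\di\omega,
\qquad \gamma_\circ=\gamma\,\ee^{-\ii\chi},\qquad \chi=(1+\omega^2)\,\cK(Lw).
\]
Then, as $\delta\to0$,
\[
F_{1\to2}/\delta=\Phi_{\gamma_\circ}(\theta_\delta)+o(1),\qquad
F_{2\to1}/\delta=\cI(\gamma)-\Phi_{\gamma_\circ}(\theta_\delta)+o(1).
\]
If moreover $\int|L|w<\infty$, then $F_{1\to2}/\delta\to\Phi_{\gamma'}(0)$, where $\gamma'=\gamma\ee^{-\ii\cK L}$.
\end{theorem}

\begin{IEEEproof}
The identity
\[
\frac{\omega}{\lambda^2-\omega^2}=\omega\,w(\lambda)+(1+\omega^2)\frac{\omega\,w(\lambda)}{\lambda^2-\omega^2}
\]
gives $\cK L_\delta=\frac{\omega}{2\pi}\int L_\delta w+(1+\omega^2)\cK(L_\delta w)$. By Lemma~\ref{lem:alias}, $\frac1{2\pi}\int L_\delta w=\theta_\delta+o(1)$ and $L_\delta w\to Lw$ in $L^1(w)$. Hence $\cK L_\delta-\omega\theta_\delta\to\chi$ locally in measure.

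Along any subsequence with $\theta_\delta\to\theta\in[-\infty,\infty]$, the source projection in~\eqref{eq:inf} therefore tends to $\ee^{\ii\chi}\Pi_\theta\ee^{-\ii\chi}$. So $F_{1\to2}/\delta\to\Phi_{\gamma_\circ}(\theta)$. Continuity of $\Phi_{\gamma_\circ}$ on $[-\infty,\infty]$ gives the first formula. Exchanging the indices replaces $(\gamma_\circ,\theta_\delta)$ by $(\bar\gamma_\circ,-\theta_\delta)$, and Lemma~\ref{lem:profile} gives the second. If $L\in L^1(w)$, then $\theta_\delta\to\theta=\frac1{2\pi}\int Lw$, and $\chi+\omega\theta=\cK L$.
\end{IEEEproof}

\begin{rem}[Sharpness]
Suppose $\int|L|w<\infty$. Delaying $X_2$ by $\tau$ changes the limit to $\Phi_{\gamma'}(\tau)$, which increases from $0$ to $\cI(\gamma)$ as $\tau$ runs over $\R$. Hence, for $\gamma\ne0$, the delay-independent conclusion of Theorem~\ref{thm:order-inf} requires that $f_2/f_1$ violate~\eqref{eq:pw}.
\end{rem}

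\begin{rem}[Size of the induced delay]
For Cauchy kernels, $f_k\propto\ee^{-\tau_k|\omega|}$, without noise,
\[
\theta_\delta=\pi^{-1}(\tau_1-\tau_2)\log(1/\delta)+O(1).
\]
For square exponential kernels, $f_k\propto\ee^{-\tau_k^2\omega^2/4}$, with noise, we have $-\log(f_k+\nu_k\delta)=\min\{\tau_k^2\omega^2/4,\log(1/\delta)\}+O(1)$. Integration gives
\[
\theta_\delta=\pi^{-1}(\tau_1-\tau_2)\sqrt{\log(1/\delta)}+O(1).
\]
\end{rem}

An exactly one-sided coupling is protected at infinite order, because it restricts the ratio of the spectra.

\begin{corol}[Exactly causal coupling]
\label{cor:causal}
Let $X_2$ be the output of a nonzero causal filter with integrable impulse response applied to $X_1$, plus a process uncorrelated with $X_1$. Under (C1)--(C3) and for $p=\infty$, $F_{2\to1}/\delta\to0$.
\end{corol}

\begin{IEEEproof}
If $H$ is the transfer function, then $\gamma=H\ee^{-L/2}$. Thus $L\ge2\log|H|$. The right side belongs to $L^1(w)$, since $H$ is bounded and analytic in the lower half-plane. If $\int L^+w=\infty$, apply Theorem~\ref{thm:order-inf}. Otherwise $\gamma'=HO_{-L}$ is a square integrable function of the Smirnov class, so $\gamma'\in\HH$. Now apply Theorem~\ref{thm:delay} and Lemma~\ref{lem:profile}.
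\end{IEEEproof}

\section{WGC of Finite Order for Smooth Processes}
\label{sec:finite}

From now on $p$ is finite and there is no sensor noise. We begin with a general obstruction. Let $F^{\mathrm{rev}}$ denote the WGC of the time-reversed process.

\begin{propo}[Insensitivity to time reversal]
\label{prop:reversal}
Let $\pi_{p+1}$ be the partial autocorrelation of the sampled $X_j$ at lag $p+1$. Then
\[
|F_{S\to j}-F^{\mathrm{rev}}_{S\to j}|\le c_0^{-1}\sqrt{1-\pi_{p+1}^2}.
\]
If $-\log f_j(\omega)\sim A|\omega|^\beta$ with $A,\beta>0$, the right side tends to zero whenever $p\delta^\beta\to0$.
\end{propo}

\begin{IEEEproof}
Let $\xi$ and $\xi'$ be the normalized errors in predicting $X_j(0)$ and $X_j(-(p+1)\delta)$ from the $p$ samples of $X_j$ between them. Their correlation is $\pi_{p+1}$. If $G$ projects onto the span of all the regressors, then $1-\ee^{-F}=\|G\xi\|^2$ and $1-\ee^{-F^{\mathrm{rev}}}=\|G\xi'\|^2$. The operator $\xi\otimes\xi-\xi'\otimes\xi'$ has rank at most two and eigenvalues $\pm(1-\pi_{p+1}^2)^{1/2}$. This bounds $|\ee^{-F}-\ee^{-F^{\mathrm{rev}}}|$, and both exponentials are at least $c_0$.

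Let $\varphi_p(x)$ be the normalized prediction error filter. Using $(1-\ee^{-\ii x})\varphi_p$ as a trial filter gives, for fixed $0<a<1$,
\[
1-\pi_{p+1}^2\le4a^2+4\max|\varphi_p|^2\int_{|\omega|>2a/\delta}f_j\,\frac{\di\omega}{2\pi}.
\]
The Remez inequality~\cite{Borwein95} bounds $\max|\varphi_p|^2$ by $C_a^p\int_{a/2}^a|\varphi_p|^2\di x$. By normalization, this integral is at most $2\pi\delta/\inf f_j$, with the infimum over $[a/2\delta,a/\delta]$. The last term in the display is therefore at most
\[
\exp\{p\log C_a-(2^\beta-1+o(1))A(a/\delta)^\beta\}\longrightarrow0 .
\]
Finally let $a\to0$.
\end{IEEEproof}

\subsection{Square exponential autocovariances}

Let $C_{k,k}(\tau)\propto\exp(-\tau^2/\tau_k^2)$. The cross-covariances need not be square exponential. Limits are taken along \emph{any} sequence with $\delta\to0$ and $p\to\infty$. Define
\begin{equation}
\label{eq:eta}
\eta_k=\sqrt{1-\ee^{-2p\delta^2/\tau_k^2}},\qquad
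\eps_k=\frac\delta{\eta_k},\qquad
R_k=\frac{\tau_k^2}{2\delta}\artanh\eta_k .
\end{equation}
Then $\eps_k\asymp\max(\delta,p^{-1/2})\to0$ and $R_k\ge\tau_k^2/(2\eps_k)\to\infty$.

The following lemma is the main analytic step. It says that, at bounded frequencies, $p$ samples are equivalent to a continuous white-noise record of length $2R_k$. The innovation is located at \emph{both} ends of that record.

\begin{lemma}[Two edges]
\label{lem:edges}
Place the time origin at the center of the $p$ regressors. The projection $P_k$ and the innovation $e_k$ of Lemma~\ref{lem:proj} satisfy:
\begin{enumerate}
\item $P_k\approx\Pi_{R_k}-\Pi_{-R_k}$.
\item Uniformly on bounded sets of frequencies,
\[
\frac{e_k(\omega)}{\sqrt{\eps_k}}=\sqrt{\frac{1+\eta_k}2}\,\ee^{\ii R_k\omega}+(-1)^p\sqrt{\frac{1-\eta_k}2}\,\ee^{-\ii R_k\omega}+o(1).
\]
\item $|e_k(\omega)|\le C\sqrt{\eps_k}$ for $|\omega|\le1/\eps_k$.
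\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:edges}.
\end{IEEEproof}

\begin{theorem}[Sorting at every large order]
\label{thm:order-finite}
Let the autocovariances be square exponential with $\tau_1>\dots>\tau_D$, and assume (C1) and (C2). As $\delta\to0$ and $p\to\infty$ in any manner,
\[
F_{i\to j}=\frac{\delta}{\eta_j}\bigl[\cI_{i,j}+o(1)\bigr]\qquad(i\neq j).
\]
\end{theorem}

\begin{IEEEproof}
We first allow equal correlation times. Fix $j$, and pass to a subsequence on which $R_k-R_j\to\theta_k\in[-\infty,\infty]$ for every $k$. Put $E=\ee^{\ii R_j\omega}$. In $(L^2)^D$,
\begin{equation}
\label{eq:split}
\frac{e_jg_j}{\sqrt{\eps_j}}=\sqrt{\frac{1+\eta_j}2}\,Eg_j+(-1)^p\sqrt{\frac{1-\eta_j}2}\,\bar Eg_j+o(1).
\end{equation}
Indeed, Lemma~\ref{lem:edges} gives this on $[-M,M]$. On $M<|\omega|\le1/\eps_j$, the left side is bounded by $C|g_j|$. On $|\omega|>1/\eps_j$, its squared norm is at most $\eps_j^{-1}\sup_{|\omega|>1/\eps_j}|g_j|^2$, which is $o(1)$ by (C2).

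Lemmas~\ref{lem:edges} and~\ref{lem:limit} give $\bar EP_kE\to\Pi_{\theta_k}$ and $EP_k\bar E\to I-\Pi_{-\theta_k}$ strongly. Insert~\eqref{eq:split} in Lemma~\ref{lem:proj}, and write $Z=Z(P,\Gamma)$. The cross term $\ip{\bar EZEg_j}{\bar E^2g_j}$ tends to zero, because its first argument converges in norm and its second tends weakly to zero. The reflection $\omega\mapsto-\omega$ turns $I-\Pi_{-\theta}$ into $\Pi_\theta$ and $\Gamma$ into $\bar\Gamma$. With $P_\theta=\bigoplus_k\Pi_{\theta_k}$ and $S$ the set of all indices except $j$, we obtain
\begin{equation}
\label{eq:two-edge}
\frac{F_{S\to j}}{\eps_j}=\frac{1+\eta_j}2\,\cQ(P_\theta,\Gamma,g_j)+\frac{1-\eta_j}2\,\cQ(P_\theta,\bar\Gamma,\bar g_j)+o(1).
\end{equation}

Now regard $R$ in~\eqref{eq:eta} as a function of the correlation time $\ell$, and put $\sigma=p\delta^2/\ell^2$. Then
\[
\frac{\partial R}{\partial(\ell^2)}=\frac{M(\sigma)}{2\delta},\qquad M(\sigma)=\arcosh\ee^\sigma-\frac{\sigma}{\eta(\sigma)},\qquad \eta(\sigma)=\sqrt{1-\ee^{-2\sigma}} .
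\]
We have $M'=\sigma\eta'/\eta^2>0$ and $M(\sigma)\sim\sqrt{\sigma/2}$ as $\sigma\to0$. Therefore $\tau_k>\tau_j$ implies $R_k-R_j\ge C^{-1}\min(\sqrt p,1/\delta)\to\infty$. So $\theta_k=\infty$ for $k<j$ and $\theta_k=-\infty$ for $k>j$. By Lemma~\ref{lem:profile}, both values of $\cQ$ in~\eqref{eq:two-edge} equal $\cI(m_{j|S_j})$. Subtract the same result for the system without $X_i$.
\end{IEEEproof}

\begin{theorem}[Equal correlation times]
\label{thm:equal}
Let $D=2$, let both autocovariances be square exponential with correlation time $\ell$, and assume (C1) and (C2). Put $\eta=(1-\ee^{-2p\delta^2/\ell^2})^{1/2}$ and $N=2\Phi_\gamma(0)-\cI(\gamma)$. As $\delta\to0$ and $p\to\infty$,
\[
F_{1\to2}=\frac\delta{2\eta}\bigl[\cI(\gamma)+\eta N+o(1)\bigr],\qquad
F_{2\to1}=\frac\delta{2\eta}\bigl[\cI(\gamma)-\eta N+o(1)\bigr].
\]
If the coupling is exactly causal as in Corollary~\ref{cor:causal}, then, whatever the filter,
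\begin{equation}
\label{eq:ratio}
\frac{F_{2\to1}}{F_{1\to2}}=\frac{1-\eta}{1+\eta}+o(1).
\end{equation}
This ratio tends to zero if and only if $p\delta^2\to\infty$.
\end{theorem}

\begin{IEEEproof}
Use~\eqref{eq:two-edge} with $\theta_1=\theta_2=0$, together with $\Phi_\gamma(0)+\Phi_{\bar\gamma}(0)=\cI(\gamma)$. For a causal coupling, $\gamma$ is a constant multiple of the transfer function. Hence $\gamma\in\HH$ and $N=\cI(\gamma)>0$.
\end{IEEEproof}

\subsection{The delayed square exponential model}

The model of~\cite{Hristopulos24} has $C_{k,k}(\tau)=\sigma_k^2\ee^{-\tau^2/\tau_k^2}$ and $C_{1,2}(\tau)=\sigma_0^2\ee^{-(\tau-\tau_\ast)^2/\tau_0^2}$, where $\sigma_0>0$ and $X_1$ leads by $\tau_\ast>0$. Its coherence is
\[
\gamma(\omega)=\kappa\,\ee^{-(2\tau_0^2-\tau_1^2-\tau_2^2)\omega^2/8}\,\ee^{-\ii\omega\tau_\ast},\qquad
\kappa=\frac{\sigma_0^2\tau_0}{\sigma_1\sigma_2\sqrt{\tau_1\tau_2}} .
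\]
Conditions (C1) and (C2) hold when the permissibility inequalities of~\cite{Hristopulos24} are strict, that is, when $\kappa<1$ and $\tau_1^2+\tau_2^2<2\tau_0^2$.

\begin{corol}[IFR and WGC in opposite directions]
\label{cor:opposite}
Assume these strict inequalities and $\tau_1<\tau_2$. For every $\tau_\ast>0$, the continuous-sampling IFR is positive from $X_1$ to $X_2$ and negative from $X_2$ to $X_1$. However, $F_{1\to2}/F_{2\to1}\to0$ whenever $\delta\to0$ and $p\to\infty$. The ratio also tends to zero for $p=\infty$, with or without sensor noise.
\end{corol}

\begin{IEEEproof}
The two IFR limits are $\pm2\tau_\ast r^2/[\tau_0^2(1-r^2)]$ by~\cite{Hristopulos24}. Apply Theorems~\ref{thm:order-finite} and~\ref{thm:order-inf} with the indices exchanged.
\end{IEEEproof}

Here the regression of $X_2$ on $X_1$ has a Gaussian impulse response centered at $\tau_\ast$. The fraction of its mass at negative lags can be made arbitrarily small by increasing $\tau_\ast$. Thus Corollary~\ref{cor:causal} does not extend to nearly one-sided couplings.

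\subsection{The delayed regression model}

Let $X_2(t)=aX_1(t-\tau_\ast)+Y(t)$, where $a\ne0$, $\tau_\ast>0$, and $Y\neq0$ is uncorrelated with $X_1$. Let both $X_1$ and $Y$ have autocorrelation $\ee^{-\tau^2/\ell^2}$, as in the simulations of~\cite{Hristopulos24}. The coherence is $\kappa\ee^{-\ii\omega\tau_\ast}$, with $\kappa^2=a^2C_{1,1}(0)/C_{2,2}(0)<1$. Condition (C2) fails, and the mutual information rate is infinite.

\begin{theorem}[Arcsine law]
\label{thm:arcsine}
In this model put $J=-\log(1-\kappa^2)$. As $\delta\to0$ and $p\to\infty$ in any manner,
\[
F_{2\to1}=\frac J\pi\arcsin\bigl(\ee^{-p\delta^2/\ell^2}\bigr)+o(1),\qquad F_{1\to2}=J-F_{2\to1}+o(1).
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:arcsine}.
\end{IEEEproof}

\begin{rem}[Required history]
If the history length $p\delta$ is fixed, both directions tend to $J/2$, however far the history exceeds the delay. The spurious direction vanishes if and only if $p\delta\gg\ell^2/\delta$. In particular, the order threshold in Proposition~\ref{prop:reversal} is sharp for $\beta=2$.
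\end{rem}

\section{Discussion}
\label{sec:discussion}

\subsection{WGC interpretation}

Samples of a very smooth process can be extrapolated beyond the observation window. Lemma~\ref{lem:edges} identifies the effective record as $[-R_k,R_k]$. If the correlation times differ, the record of the smoother process eventually extends past that of the rougher one by more than any fixed delay. This produces the sorting. If they agree, a new sample extends the record forward and backward in the proportion $(1+\eta):(1-\eta)$. The backward part measures the causality of the time-reversed process and produces~\eqref{eq:ratio}.

For square exponential models, this answers the question in~\cite{Hristopulos24}. The IFR determines order-one WGC through~\eqref{eq:ifr}, but its direction can be opposite to that of WGC at large orders. In the delayed model it is the sign of the IFR that identifies the leading series. Hence a delay in a smooth cross-covariance kernel does not by itself encode a Granger direction. Also, a model order that covers the delay can be far too small.

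Two earlier findings are related. Palu\v{s} \emph{et al.}~\cite{Palus18} observed numerically that the direction inferred between chaotic systems can survive time reversal, unlike the net direction in unidirectional finite-order autoregressions~\cite{Winkler16}. Our results give a linear mechanism with this effect, though we make no claim about their nonlinear estimators. Reisach \emph{et al.}~\cite{Reisach21} showed that structure learning from static data can be driven by marginal variances. Here the marginal spectra play a similar role.

\subsection{Limitations of the analysis}

The results are limits of population quantities. We give no convergence rates, finite-sample guarantees or simulations. The exact finite-order laws require square exponential autocovariances and noise-free samples. They involve very small prediction errors and should not be assumed to persist under fixed sensor noise, which we treat only at infinite order. Under noise the induced delay grows slowly, so at practical step sizes it may bias WGC without reversing it. We do not cover the boundary case $\tau_1^2+\tau_2^2=2\tau_0^2$ with $\tau_1\neq\tau_2$. Exact finite-order laws for other smooth kernels remain open.

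\section{Conclusion}
\label{sec:conclusion}

For nondegenerate, decaying coherence and monotone spectral tails, a one-sided failure of the Paley--Wiener condition for the spectral ratios makes infinite-order WGC sort the components by smoothness in the continuous-sampling limit. For noise-free square exponential components with distinct correlation times, this happens at every diverging order. With equal correlation times, direction emerges at orders comparable to $(\ell/\delta)^2$, according to Theorems~\ref{thm:equal} and~\ref{thm:arcsine}. Kernel regularity, which~\cite{Hristopulos24} identified as decisive for the IFR, can thus determine the direction of WGC and of Gaussian transfer entropy.

\appendices

\section{Proof of Lemma~\ref{lem:alias}: Aliasing}
\label{app:alias}

\begin{IEEEproof}
(1) Condition (C1) says that the spectral matrix dominates $c_0$ times its diagonal. This is preserved by summing aliases and adding diagonal noise. The aliases with $n\neq0$ have $L^1(B_\delta)$ norm tending to zero, so $\Gamma_\delta\to\Gamma$ locally in measure. By Cauchy--Schwarz,
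\[
|(\Gamma_\delta)_{i,j}(\omega)|^2\le\sup_n|\gamma_{i,j}(\omega+2\pi n/\delta)|^2\le\sum_n|\gamma_{i,j}(\omega+2\pi n/\delta)|^2 .
\]
Hence $\|(\Gamma_\delta)_{i,j}\|\le\|\gamma_{i,j}\|$, which upgrades the convergence to $L^2$. The entries are bounded by one, so the operators converge strongly.

(2) For $\omega\in B_\delta$ and $n\ne0$, we have $|\omega+2\pi n/\delta|\ge(2|n|-1)\pi/\delta$. By (C3), the sum of these aliases is at most $Cf_k(\pi/\delta)$ for small $\delta$. Thus
\[
0\le\log\frac{f_{k,\delta}(\omega)}{f_k(\omega)+\nu_k\delta}\le\log\Bigl(1+C\frac{f_k(\pi/\delta)}{f_k(\omega)}\Bigr).
\]
The right side tends to zero almost everywhere. Outside a fixed bounded interval, it is bounded on $B_\delta$ by monotonicity. Inside that interval, it is at most $C+|\log f_k|$. Finally, $\Lambda_\delta=L$ without noise, and otherwise $\Lambda_\delta$ lies between $L$ and $\log(\nu_j/\nu_i)$.

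(3) On $B_\delta$ we have $\sum_{n\ne0}w(\omega+2\pi n/\delta)^m\le C\delta^{2m}\le C'w(\omega)^m$. Fold the integral of $|v_\delta|w^m$ over $\R\setminus B_\delta$ onto $B_\delta$. It tends to zero by dominated convergence, as do $\int_{B_\delta}|v_\delta-v|w^m$ and $\int_{\R\setminus B_\delta}|v|w^m$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:edges}: Two edges}
\label{app:edges}

Consider one component with unit variance, correlation time $\ell$ and spectrum $f$. Subscripts now denote the order. Put
\begin{gather*}
h=\delta^2/\ell^2\le1,\qquad x=\omega\delta,\qquad s=\sin(x/2),\qquad c=\cos(x/2),\\
\alpha_n=\ee^{-hn},\qquad \eta_n=\sqrt{1-\alpha_n^2},\qquad t_n=\eta_n/(1+\alpha_n).
\end{gather*}
The symbols $\alpha,\eta,t$ refer to $n=p$. Put also $\eps=\delta/\eta$, $y=s/\eta$ and $\varrho=\sqrt{1-y^2}$. For fixed $0<\mu<1$, the \emph{bulk} is the set $\{\omega\in B_\delta:|y|\le1-\mu\}$. Its length is $O(1/\eps)$, and $c\ge\varrho$ is bounded below on it. All estimates are uniform on the bulk for large $p$, with constants depending only on $\mu$ and $\ell$.

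\begin{IEEEproof}
\emph{Step 1: exact formulas.}
Write $(-\ii)^n\ee^{\ii nx/2}\varphi_n=A_n+\ii B_n$ with $A_n,B_n$ real. The recursion in Theorem~\ref{thm:rs} becomes
\begin{equation}
\label{eq:AB}
t_nA_n=sA_{n-1}+cB_{n-1},\qquad B_n/t_n=sB_{n-1}-cA_{n-1}.
\end{equation}
Eliminating $B$ and putting $q_n=A_n/\sqrt{1+\alpha_n}$ gives
\begin{equation}
\label{eq:jacobi}
2s\,q_n=r_{n+1}q_{n+1}+r_nq_{n-1},\qquad r_n^2=(1-\alpha_n)(1+\alpha_{n-1}).
\end{equation}

Let $K(x,x')$ be the reproducing kernel of the lags $1,\dots,p$ for the weight $|d|^2$. Decompose the span of the lags $0,\dots,p$ once with the forward and once with the backward innovation. This gives the Christoffel--Darboux formula
\[
(\ee^{\ii(x-x')}-1)K(x,x')=\varphi_p(x)\overline{\varphi_p(x')}-\ee^{-\ii p(x-x')}\overline{\varphi_p(x)}\varphi_p(x').
\]
Centering the window multiplies all vectors by $\ee^{\ii(p+1)x/2}$. With $a=\sqrt{tf/\delta}\,A_p$ and $b=\sqrt{f/(t\delta)}\,B_p$, the centered projection $P$ has the kernel
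\[
\delta\,\frac{b(\omega)a(\lambda)-a(\omega)b(\lambda)}{\sin((\omega-\lambda)\delta/2)} .
\]
Let $\Sigma$ act on $L^2(B_\delta)$ by multiplying $\ee^{\ii k\delta\omega}$, $k\in\Z+\frac12$, by $+1$ for $k<0$ and by $-1$ for $k>0$. It is self-adjoint and unitary, with principal-value kernel $\delta/[\ii\sin((\omega-\lambda)\delta/2)]$. Hence
\begin{align}
1_{B_\delta}P1_{B_\delta}&=\ii\,(b\Sigma a-a\Sigma b),\label{eq:cd}\\
e&=\ii^p\ee^{\ii x/2}\sqrt\eps\,\bigl(\sqrt{1+\alpha}\,a+\ii\sqrt{1-\alpha}\,b\bigr).\label{eq:e}
\end{align}

\emph{Step 2: solution of the recurrence.}
Differentiation in $n$ shows that the first and second differences of $\log r_n$ are $O(n^{-1})$ and $O(n^{-2})$, uniformly in $h$. Also $r_n\ge\eta_n$, and the ratios $r_n/\eta_n$, $\eta_{n+1}/\eta_n$ and $t_{n+1}/t_n$ are $1+O(1/n)$. Thus $|s|\le(1-\mu/2)r_n$ for $n\ge p-1$. So $S_n=(r_n^2-s^2)^{1/2}$ is comparable to $r_n$, and $\log S_n$ obeys the same difference bounds. Define
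\begin{gather*}
\lambda_n=\arccos(s/r_n),\qquad G_n=(S_nS_{n+1})^{-1/4},\qquad z_n=G_n\ee^{\ii\Theta_n},\\
\Theta_n=\frac{n(x-\pi)}2-\arg d(x)+\sum_{m>n}\Bigl(\lambda_m-\frac{\pi-x}2\Bigr),
\end{gather*}
where $\arg d$ is continuous and $\arg d(0)=0$. Then $\Theta_n-\Theta_{n-1}=-\lambda_n$ and $r_n\ee^{\pm\ii\lambda_n}=s\pm\ii S_n$. The residual $\Delta_n=r_{n+1}z_{n+1}+r_nz_{n-1}-2sz_n$ is
\[
\Delta_n=\ee^{\ii\Theta_n}\bigl[s(G_{n+1}-2G_n+G_{n-1})-\ii(S_{n+1}G_{n+1}-S_nG_{n-1})\bigr]=O(n^{-2}r_nG_n).
\]
For the second term we used that $\log[S_{n+1}G_{n+1}/(S_nG_{n-1})]$ is $-1/4$ times a third difference of $\log S_n$.

The Wronskian $\cW_n=r_{n+1}(q_{n+1}z_n-q_nz_{n+1})$ satisfies, by~\eqref{eq:jacobi},
\[
\cW_n-\cW_{n-1}=-q_n\Delta_n,\qquad
\im(\cW_n\bar z_n)=q_nG_nG_{n+1}S_{n+1}=q_n\bigl(1+O(n^{-2})\bigr).
\]
The second relation gives $|q_n|\le CG_n|\cW_n|$. The first then gives $|\cW_n-\cW_{n-1}|\le Cn^{-2}|\cW_n|$. Therefore $\cW_n=\cW_\infty(1+O(1/n))$.

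To find $\cW_\infty$, let $n\to\infty$ at fixed $h$ and $x$. Theorem~\ref{thm:rs} gives $q_n=|d|^{-1}\cos\Theta_n+o(1)$. Moreover $r_n\to1$, $G_n\to c^{-1/2}$ and $\sin\lambda_n\to c$. Hence $\cW_\infty=\ii\sqrt c/|d|$, and
\[
|d|\,q_n=\sqrt{c/S_n}\,\bigl[\cos\Theta_n+O(1/p)\bigr]\qquad(n\ge p).
\]

By Poisson summation, $\delta|d|^2=\sum_nf(\omega+2\pi n/\delta)$. This is $f(\omega)(1+o(1))$ on the bulk, where $x$ stays away from $\pm\pi$. We now use $cB_p=t_{p+1}A_{p+1}-sA_p$ from~\eqref{eq:AB}, together with $s/t=(1+\alpha)y$ and $\ee^{-\ii\lambda_{p+1}}=y-\ii\varrho+O(1/p)$. With $E=\ee^{\ii\Theta_p}$, we obtain
\begin{equation}
\label{eq:ab}
\begin{gathered}
a=\re(v_1E)+o(1),\qquad b=\re(v_2E)+o(1),\\
v_1=\sqrt{\frac c\varrho},\qquad v_2=-\frac{\alpha y+\ii\varrho}{\sqrt{c\varrho}} .
\end{gathered}
\end{equation}
Note that $\im(v_1\bar v_2)=1$ and $|v_1|^2=|v_2|^2=c/\varrho$. Equation~\eqref{eq:e} becomes
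\begin{equation}
\label{eq:ebulk}
e=\ii^p\ee^{\ii x/2}\sqrt\eps\,\bigl[\beta_+E+\beta_-\bar E+o(1)\bigr],\qquad
|\beta_\pm|^2=\frac12\Bigl(\frac c\varrho\pm\eta\Bigr).
\end{equation}
Here $2\beta_+=\sqrt{1+\alpha}\,v_1+\ii\sqrt{1-\alpha}\,v_2$, and $2\beta_-$ is the same expression with $\bar v_2$ in place of $v_2$.

\emph{Step 3: the phase.}
We have $\Theta_p(0)=-p\pi/2$ and, with $\zeta_m=\ee^{-h(2m-1)-\ii x}$,
\[
\frac{\di\Theta_p}{\di x}=\frac p2+\sum_{m\ge1}\re\frac{\zeta_m}{1+\zeta_m}-\frac12\sum_{m>p}\Bigl(\frac c{S_m}-1\Bigr).
\]
The first sum samples a function of bounded variation with mesh $2h$. It equals $(2h)^{-1}\log(2c)+O(1)$.

In the second sum, $0\le r_m^2-\eta_m^2\le2h\alpha_m\eta_m^2$. So replacing $S_m$ by $(\eta_m^2-s^2)^{1/2}=(c^2-\alpha_m^2)^{1/2}$ costs $O(\sum_mh\alpha_m/\eta_m)=O(1)$. The resulting summand is monotone. Up to $O(1/\eta)$, the sum is therefore
\[
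\frac1h\int_{hp}^\infty\Bigl(\frac c{\sqrt{c^2-\ee^{-2u}}}-1\Bigr)\di u
=\frac1h\bigl[\log(2c)-\arcosh(c/\alpha)+hp\bigr].
\]
It follows that
\begin{equation}
\label{eq:phase}
\frac{\di\Theta_p}{\di\omega}=R(\omega)+O(\eps),\qquad
R(\omega)=\frac{\ell^2}{2\delta}\arcosh\frac c\alpha=\frac{\ell^2}{2\delta}\artanh\frac{\eta\varrho}c .
\end{equation}
On the bulk, $R(\omega)\ge1/(C\eps)$ and $R'(\omega)=-\ell^2y/(4\varrho)=O(1)$. The value $R(0)$ is the number $R$ in~\eqref{eq:eta}.

\emph{Step 4: bounded frequencies.}
If $|\omega|\le1/\eps$, then $|y|\le1/2$, so~\eqref{eq:ebulk} gives statement 3. For bounded $\omega$ we have $y=O(\eps)$. Thus
\[
E=(-\ii)^p\ee^{\ii R\omega}+o(1),\qquad (v_1,v_2)\to(1,-\ii),\qquad \beta_\pm=\sqrt{(1\pm\eta)/2}+o(1).
\]
This gives statement 2. Comparing kernels shows that $\Sigma\approx2\Pi-I$. Since $a+\ii b=E+o(1)$ on bounded sets, \eqref{eq:cd} gives
\[
P\approx\tfrac12(E\Sigma\bar E-\bar E\Sigma E)\approx\Pi_R-\Pi_{-R},
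\]
which is statement 1.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:arcsine}: Arcsine law}
\label{app:arcsine}

\begin{IEEEproof}
We keep the notation of Appendix~\ref{app:edges} and pass to a subsequence on which $\eta$ converges. Let $F$ be the WGC when the coherence from source to target is $\kappa\ee^{-\ii\omega\tau}$. Then $\tau=\tau_\ast$ gives $F_{1\to2}$, and $\tau=-\tau_\ast$ gives $F_{2\to1}$. Let $\sigma=\pm$ be the sign of $\tau$, and put $P'=\ee^{\ii\omega\tau}P\ee^{-\ii\omega\tau}$. By Lemma~\ref{lem:proj},
\[
1-\ee^{-F}=\max_{u\in\ran P',\ v\in\ran P}\bigl\{2\kappa\re\ip{e-v}u-\|u\|^2-\|v\|^2\bigr\}.
\]
Maximizing first over $u$, or first over $v$, gives
\begin{equation}
\label{eq:series}
\ee^{-F}=\min_{v\in\ran P}\ip{(I-\kappa^2P')(e-v)}{e-v}
=1-\sum_{n\ge0}\kappa^{2n+2}\ip{(P'P)^nP'e}e .
\end{equation}

\emph{Step 1: $P'$ selects one edge.}
Call a sequence of $C^1$ functions $\phi$ \emph{slow} if they are supported in the bulk for some fixed $\mu$, with $\phi=O(\eps^{1/2})$ and $\phi'=O(\eps^{3/2})$. Slowness is preserved under multiplication by bounded functions with derivative $O(\eps)$ on the bulk, such as $v_1$, $v_2$ and $\beta_\pm$. For slow $\phi$ and $\phi_1$, we claim that
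\begin{equation}
\label{eq:slow}
\begin{aligned}
\Sigma(\phi E^{\pm2}\ee^{-\ii\omega\tau})&=\mp\phi E^{\pm2}\ee^{-\ii\omega\tau}+o(1),\\
\Sigma(\phi\,\ee^{-\ii\omega\tau})&=\sigma\phi\,\ee^{-\ii\omega\tau}+o(1),\\
\ip{\phi E^2}{\phi_1}&=o(1).
\end{aligned}
\end{equation}
The first two errors are in $L^2$. By~\eqref{eq:phase}, we may replace $E$ by $\exp(\ii\int_0^\omega R)$ and absorb the remaining factor into $\phi$.

Consider the inner product of $\phi E^{\pm2}\ee^{-\ii\omega\tau}$ with $\ee^{\ii k\delta\omega}$ for $\pm k<0$. The phase of the integrand has derivative at least $1/(C\eps)+|k|\delta$ in modulus, and bounded second derivative. One integration by parts bounds the inner product by $C\sqrt\eps/(1+|k|\delta)$. The same bound holds for $\phi\ee^{-\ii\omega\tau}$ when $\sigma k>0$. Multiplying the squares by $\delta$ and summing over $k$ gives $O(\eps)$, which proves the first two relations. One integration by parts also proves the third.

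Let $u=\phi E$ and $\tilde u=\ee^{-\ii\omega\tau}u$. By~\eqref{eq:cd},
\[
\|P'u\|^2=\ip{P\tilde u}{\tilde u}=-2\im\ip{\Sigma a\tilde u}{b\tilde u}.
\]
By~\eqref{eq:ab}, $a\tilde u=\frac12(v_1E^2+\bar v_1)\phi\ee^{-\ii\omega\tau}+o(1)$, and similarly for $b\tilde u$. Hence~\eqref{eq:slow} gives
\[
\|P'u\|^2=-\frac12\im\int|\phi|^2\,(-v_1\bar v_2+\sigma\bar v_1v_2)\frac{\di\omega}{2\pi}+o(1)=\frac{1+\sigma}2\|u\|^2+o(1).
\]
For $u=\phi\bar E$, the bracket is $\sigma v_1\bar v_2+\bar v_1v_2$, and the factor is $(1-\sigma)/2$. Since $P'$ is a projection,
\begin{equation}
\label{eq:select}
P'(\phi E^\sigma)=\phi E^\sigma+o(1),\qquad P'(\phi E^{-\sigma})=o(1).
\end{equation}

\emph{Step 2: the matrix of $P'$.}
Orthonormalize the samples in time order, starting with the earliest regressor. This gives the vectors
\[
\mathbf e_m=\ee^{\ii((p+1)/2+m)x}\varphi_{p+m}\sqrt f,\qquad m\ge-p .
\]
Here $\mathbf e_0=e$, and $\ran P$ is spanned by the $\mathbf e_m$ with $m<0$. For fixed $m$ we have $\Theta_{p+m}=\Theta_p-m\arccos y+o(1)$. So~\eqref{eq:ebulk} at order $p+m$ gives, on the bulk,
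\begin{gather*}
\mathbf e_m=\ii^p\ee^{\ii x/2}\sqrt\eps\,\bigl[\beta_+E\,\ee^{\ii m\xi_+}+\beta_-\bar E\,\ee^{\ii m\xi_-}+o(1)\bigr],\\
\xi_+=\frac x2+\arcsin y,\qquad \xi_-=\frac x2+\pi-\arcsin y .
\end{gather*}
Differentiation shows that $|\di\xi_\pm/\di\omega|=\eps|\beta_\pm|^2$. As $y$ runs over $(-1,1)$, the angles $\xi_+$ and $\xi_-$ run monotonically over complementary arcs of lengths $\pi\pm2\arcsin\eta$. Let $\mathcal A_\pm$ be the limiting arcs.

Let $0\le\psi(y)\le1$ be smooth with compact support in $(-1,1)$, and set it to zero outside $B_\delta$. Then $\psi\mathbf e_m=\phi_+E+\phi_-\bar E+o(1)$ with slow $\phi_\pm$. By~\eqref{eq:slow},
\[
\|\psi\mathbf e_m\|^2\longrightarrow\frac1\pi\int_{-1}^1\frac{\psi(y)^2}{\sqrt{1-y^2}}\,\di y .
\]
This limit tends to one as $\psi\uparrow1$, and $\|(1-\psi)\mathbf e_m\|^2\le1-\|\psi\mathbf e_m\|^2$. By~\eqref{eq:select},
\[
\ip{P'\psi\mathbf e_m}{P'\psi\mathbf e_l}=\int\psi^2\,\ee^{\ii(m-l)\xi_\sigma}\Bigl|\frac{\di\xi_\sigma}{\di\omega}\Bigr|\frac{\di\omega}{2\pi}+o(1).
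\]
Letting $\psi\uparrow1$, we conclude that
\begin{equation}
\label{eq:matrix}
\ip{P'\mathbf e_m}{\mathbf e_l}\longrightarrow\int_{\mathcal A_\sigma}\ee^{\ii(m-l)\xi}\,\frac{\di\xi}{2\pi}.
\end{equation}

\emph{Step 3: reduction to Szeg\H{o}'s formula.}
On $L^2$ of the circle, let $T$ be multiplication by $1_{\mathcal A_\sigma}$, and let $P_-$ project onto the closed span of $\ee^{\ii m\xi}$, $m<0$. Let the contraction $\cV$ send $\ee^{\ii m\xi}$ to $\mathbf e_m$ for $m\ge-p$, and to zero otherwise. Then $P\cV=\cV P_-$, $\cV1=e$, and $\cV^*\cV\to I$ strongly. By~\eqref{eq:matrix}, $\cV^*P'\cV\to T$ weakly. Both $P'$ and $T$ are projections, so for every $q$,
\[
\|P'\cV q-\cV Tq\|^2=\ip{P'\cV q}{\cV q}-2\re\ip{P'\cV q}{\cV Tq}+\|\cV Tq\|^2\longrightarrow0 .
\]
Each term of the series in~\eqref{eq:series} therefore converges to the corresponding term for $(T,P_-,1)$. The series converges uniformly because $\kappa^2<1$. The second equality in~\eqref{eq:series} holds for these limiting objects as well. Theorem~\ref{thm:szego} now gives
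\[
\ee^{-F}\longrightarrow\min_{v\in\ran P_-}\int(1-\kappa^21_{\mathcal A_\sigma})\,|1-v|^2\,\frac{\di\xi}{2\pi}=(1-\kappa^2)^{|\mathcal A_\sigma|/2\pi}.
\]
Thus $F=J(\frac12+\frac\sigma\pi\arcsin\eta)+o(1)$ along every subsequence on which $\eta$ converges, and hence along the whole sequence. The theorem follows from $\frac\pi2-\arcsin\eta=\arcsin\ee^{-p\delta^2/\ell^2}$.
\end{IEEEproof}

\end{document}
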